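# The Cost of Shared Patients in Differentially Private Multi-Site Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals can jointly estimate an average treatment effect (ATE) by sending differentially private summaries to an untrusted server. Koga, Chaudhuri and Page give such a method, assuming that no patient appears at two sites. We determine the cost of dropping that assumption.

We consider a randomized trial on a registry of $n$ people, each attending at most $m$ of $J$ sites. Attendance is confidential and may depend on the potential outcomes. Messages are public, and any amount of interaction is allowed. Let $V=\sum_j\epsilon_j^{-2}$, where the $\epsilon_j\le1$ are the sites' pure privacy budgets.

For fixed $m\ge2$, if no site contributes more than $V/m$ to this sum, the minimax error is of order $\min\{1,\sqrt{V^{m-1}/n}\}$. Under the same conditions, if $V^{k-1}+\sqrt V\ll n\ll V^k$ with $1\le k<m$, the minimax error converges to the error of the best degree-$k$ approximate inclusion–exclusion formula for $m$ sets. With unrestricted overlap and a fixed common budget, consistent estimation is possible if and only if $J=o(\log^3 n)$.

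## 1 Introduction

Medical evidence is spread over hospitals that cannot pool their records. Koga, Chaudhuri and Page [1] propose that each site release an ATE estimate and its variance under differential privacy (DP). A server then averages the estimates of a well-chosen set of sites. The authors assume that the sites have disjoint patients, so that privacy losses do not add up.

Real hospitals share patients, and those who visit several hospitals need not be typical. Suppose a third of the patients have effect $+1$ and attend three random sites, while the rest have effect $-1$ and attend one. The ATE is $-1/3$. Yet every site has the same record distribution, with effect $+1/5$, so every weighted average of site estimates converges to a value with the wrong sign. A trusted curator would delete the duplicates. We ask how well private sites can do without one.

There are three difficulties. First, duplicates must be discounted although no site may disclose whom it treats. Second, a lower bound must cover long conversations whose messages depend on many patients at once. Third, a patient's few records may lie at any of many sites, and the bounds must capture the cost of not knowing which.

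For the first, we give a two-round protocol that attaches a bounded random weight to each record. For the second, we construct a matrix potential that controls the information in a transcript of any length. For the third, we apply this potential to groups of sites and show that a group hides attendance better than its members do.

The resulting bounds match. Take a fixed common pure-DP budget, $n$ people, $J$ sites, and at most $m\le J$ sites per person.

- For fixed $m\ge2$, the minimax error is of order $\min\{1,\sqrt{J^{m-1}/n}\}$ (Theorem 1). Disjoint sites achieve $O(n^{-1/2}+\sqrt J/n)$.
- For fixed $m$ and larger $J$, the error passes through plateaus whose heights we identify exactly (Theorem 2). For $m=3$, it tends to $1/7$ when $\sqrt n\ll J\ll n$ and to $1/2$ when $n\ll J\ll n^2$.
- For unrestricted overlap, the error vanishes exactly when $J=o(\log^3n)$ (Theorem 3).

The lower bounds concern confidential, outcome-dependent attendance and public messages. They do not cover secure computation.

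### 1.1 Related Work

Private meta-analysis of treatment effects is studied in [1, 2]. Without DP, Jang et al. [3] report simulations in which overlap affects standard errors but not point estimates. Our concern is overlap that depends on outcomes.

Another line of work studies parties who hold different facts about the same people. McGregor et al. [4] show that a two-party private inner product has error $\tilde\Omega(\sqrt n)$, and Haitner et al. [5] sharpen this. Recent papers give minimax rates for regression and covariance estimation on vertically partitioned data [6, 7]. Chen et al. [8] use moment matching to prove lower bounds for counting distinct elements in the non-interactive local model. Kairouz, Oh and Viswanath [9] show that randomized response is optimal among interactive protocols when each party holds one bit. Our one-person calculations use the same product structure of transcripts. To our knowledge, no earlier work gives the joint dependence on overlap and the number of sites, or the limiting risk.

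Outside privacy, Linial and Nisan [10] ask how well the intersections of at most $k$ sets determine the size of a union. Their extremal problem gives our plateau heights. De, O'Donnell and Servedio [11] and Polyanskiy, Suresh and Wu [12] show that recovering a probability from $J$-bit strings with constant bit-flip noise takes $\exp(\Theta(J^{1/3}))$ samples at constant accuracy. The exponent in Theorem 3 and the method for its upper bound are theirs. Our contribution there is that no private protocol improves the order of this exponent.

## 2 Preliminaries & Problem Setting

### 2.1 Differential Privacy & Federated Protocols

Site $j\in[J]$ holds a dataset $D_j$ with $n$ entries. A *protocol* draws public randomness and then exchanges an arbitrary but bounded number of public messages. The transcript so far determines the next speaker, whose message depends on that transcript, its dataset and its private randomness. The full transcript $T$ includes the public randomness.

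**Definition 1.** A protocol is *private* if, for each $j$, each choice of the other sites' datasets, all $D_j,D_j'$ differing in one entry, and each event $E$,
$$\Pr[T\in E\mid D_j]\le e^{\epsilon_j}\Pr[T\in E\mid D'_j]+\delta .$$

Throughout, $0<\epsilon_j\le1$. Fixing the data of some people leaves a private protocol on the others. We use the standard factorization
$$\Pr[T=t\mid D_1,\dots,D_J]=\prod_jQ_j(t,D_j).\tag{1}$$
It also holds for prefixes of $T$, and a message changes only its speaker's factor. For continuous messages, read probabilities as densities.

### 2.2 Average Treatment Effect

Person $i\in[n]$ has potential outcomes $Y_i(0),Y_i(1)\in[0,1]$ and attends a set of sites $S_i\subseteq[J]$. These triples are i.i.d. with law $P$. The treatment $W_i$ is an independent fair bit, and $Y_i^{\rm obs}=Y_i(W_i)$. The target counts each patient once:
$$\tau=\mathbb E[Y_i(1)-Y_i(0)\mid S_i\ne\emptyset].$$

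### 2.3 Problem Setting

Entry $i$ of $D_j$ is $(W_i,Y_i^{\rm obs})$ if $j\in S_i$, and blank otherwise. The registry identifiers are public. Attendance is protected, including whether a person attends any site at all. Unlike in [1], exact site sizes are therefore not public.

**Assumptions.** The class $\mathcal P_m$ consists of the laws with $|S_i|\le m$ and $\Pr[S_i\neq\emptyset]\ge1/2$. We study
$$R=\inf_{\text{private protocols},\ \hat\tau}\ \sup_{P\in\mathcal P_m}\big(\mathbb E(\hat\tau(T)-\tau)^2\big)^{1/2}.$$

**Some Basic Notation.** Let $V=\sum_j\epsilon_j^{-2}$. The budgets are *balanced* if $\max_j\epsilon_j^{-2}\le V/m$. Equal budgets are balanced whenever $J\ge m$. Positive constants $c,C$ are absolute, and $c_m,C_m$ depend only on $m$. We write $\iota=\sqrt{-1}$.

For $1\le k\le m$, define
$$\alpha_k(m)=\min_{\deg p\le k,\ p(0)=0}\ \max_{s\in[m]}|p(s)-1|.$$
Linear programming duality gives
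$$\alpha_k(m)=\max\Big\{\sum_{s=1}^my_s:\ \sum_s|y_s|\le1,\ \ \sum_sy_ss^r=0\text{ for }1\le r\le k\Big\}.\tag{2}$$
We have $\alpha_1(m)=\frac{m-1}{m+1}$ and $\alpha_m(m)=0$. For $k=m-1$, the constraints force $y_s\propto(-1)^{s}\binom ms$, so $\alpha_{m-1}(m)=1/(2^m-1)$.

## 3 Method

The sites solve a counting problem, and the server turns two counts into an ATE estimate. In the *counting problem*, sets $A_1,\dots,A_n\subseteq[J]$ of size at most $m$ are i.i.d. with law $\mu$, and site $j$ holds the bits $a_{ij}=1\{j\in A_i\}$. Write $q(\mu)=\Pr[A_i\ne\emptyset]$.

### 3.1 Per-Site Estimation Algorithm

Fix a polynomial $p$ of degree at most $k\le m$ with $p(0)=0$. We estimate $\mathbb E\,p(|A_i|)$. Write
$$p(s+1)-p(s)=\sum_{r<k}d_r\binom sr.$$
By interpolation, there are numbers $\lambda_{rl}$, depending only on $m$, such that the coefficient of $t^r$ in any polynomial $f$ of degree below $m$ is $\sum_{l=1}^m\lambda_{rl}f(l/m)$.

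**Round 1.** Site $j$ publishes independent signs $b_{ij}$ with means $\rho_ja_{ij}$, where $\rho_j=\epsilon_j/3$. Everyone computes
$$F_{ij}(t)=\prod_{j'>j}\Big(1+\frac{\iota t\,b_{ij'}}{\rho_{j'}\sqrt V}\Big),\qquad u_{ij}=\operatorname{Re}\sum_{r<k}d_r(-\iota\sqrt V)^r\sum_{l=1}^m\lambda_{rl}F_{ij}(l/m).$$
For $t\in[0,1]$ we always have $|F_{ij}(t)|^2\le e^9$. Hence $|u_{ij}|\le M:=C_{m,p}V^{(k-1)/2}$.

**Round 2.** Site $j$ publishes $\sum_ia_{ij}u_{ij}+\mathrm{Lap}(2M/\epsilon_j)$. Let $\hat r$ be the sum of these reports divided by $n$.

**Lemma 1.** *This protocol is private with $\delta=0$. The estimate $\hat r$ is unbiased for $\mathbb E\,p(|A_i|)$, with variance at most $m^2M^2/n+8M^2V/n^2$.*

*Proof.* Round 1 has likelihood ratios at most $1/(1-\rho_j)\le e^{\epsilon_j/2}$. Round 2 has sensitivity at most $M$, so it also costs $\epsilon_j/2$.

Let $j\in A_i$, and let $s\le m-1$ count the elements of $A_i$ above $j$. Then $\mathbb E[F_{ij}(t)\mid A_i]=(1+\iota t/\sqrt V)^s$, which gives $\mathbb E[u_{ij}\mid A_i]=p(s+1)-p(s)$. The sum over $j\in A_i$ telescopes to $p(|A_i|)$.

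Different people contribute independent terms bounded by $mM$. The Laplace noise has total variance $8M^2V$. ∎

### 3.2 Aggregation Algorithm on Server

Draw public uniform thresholds $\xi_i\in[0,1]$. Call person $i$ *positive* if $W_i=1\{Y_i^{\rm obs}>\xi_i\}$, and *negative* otherwise. Given the potential outcomes and $S_i$, the person is positive with probability $(1+Y_i(1)-Y_i(0))/2$.

Let $A_i^+$ be $S_i$ for positive people and empty for the others. Define $A_i^-$ likewise, and put $q_\pm=\Pr[A_i^\pm\neq\emptyset]$. Then
$$\tau=\frac{q_+-q_-}{q_++q_-},\qquad q_++q_-\ge\tfrac12.\tag{3}$$
Each site knows its bits in both counting problems and spends $(\epsilon_j/2,\delta/2)$ on each. This replaces $V$ by $4V$.

The ratio in (3) is Lipschitz on the convex set $\{q_\pm\ge0,\ q_++q_-\ge1/2\}$. After projection onto this set, any estimates of $q_\pm$ therefore give an estimate of $\tau$ with the same order of error. Approximate counting gives the following sharper statement.

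**Proposition 1.** *For $1\le k\le m$,*
$$R\le\alpha_k(m)+C_m\big(V^{k-1}/n+V^k/n^2\big)^{1/2}.$$

*Proof.* Let $p$ attain $\alpha=\alpha_k(m)<1$, and put $\kappa=(1+\alpha)/(1-\alpha)$. The numbers $r_\pm=\mathbb E\,p(|A_i^\pm|)$ lie in $[(1-\alpha)q_\pm,(1+\alpha)q_\pm]$. Thus
$$\frac{r_+-\kappa r_-}{r_++\kappa r_-}\le\tau\le\frac{\kappa r_+-r_-}{\kappa r_++r_-}.$$
This interval has length
$$\frac{2(\kappa^2-1)r_+r_-}{(\kappa r_++r_-)(r_++\kappa r_-)}\le\frac{2(\kappa^2-1)}{(\kappa+1)^2}=2\alpha.$$
Its midpoint is $C_m$-Lipschitz on $\{r_\pm\ge0,\ r_++r_-\ge(1-\alpha)/2\}$. The server projects $(\hat r_+,\hat r_-)$ onto this set and reports the corresponding midpoint. Lemma 1 gives the bound. ∎

## 4 Lower Bounds

We now answer three questions.

1. Can another protocol improve the rate of Proposition 1 with $k=m$?
2. When the sample is too small for that rate, can the constants $\alpha_k(m)$ be improved?
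3. How many sites can collaborate when overlap is unrestricted?

### 4.1 Methodology

For laws $\mu_0,\mu_1$ in the counting problem, let $\beta(\mu_0,\mu_1)$ be the supremum of the total variation distance between their transcript laws, over private protocols on at most $n$ people.

**Lemma 2.** *If $q_b=q(\mu_b)$ satisfy $q_0+q_1\ge1$, then*
$$R^2\ge\big(1-2\beta(\mu_0,\mu_1)\big)\Big(\frac{q_0-q_1}{q_0+q_1}\Big)^2.$$

*Proof.* Define $P_b$ as follows. With probability $1/2$, a person is *helped*: $(Y(1),Y(0))=(1,0)$ and $S\sim\mu_b$. Otherwise the person is *harmed*: $(Y(1),Y(0))=(0,1)$ and $S\sim\mu_{1-b}$. Both laws lie in $\mathcal P_m$. Their effects are $\pm d$, where $d=(q_0-q_1)/(q_0+q_1)$.

Condition on all types and treatments. Switch the attendance law first for helped people and then for harmed people. Each switch moves the transcript law by at most $\beta$. Finally, integrate $\frac12[(\hat\tau-d)^2+(\hat\tau+d)^2]\ge d^2$ against the minimum of the two transcript laws. ∎

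**Hard instances.** Suppose the budgets are balanced. Sort the sites by decreasing $\epsilon_j^{-2}$ and deal them cyclically into groups $G_1,\dots,G_m$. Then
$$U_g:=\sum_{j\in G_g}\epsilon_j^{-2}\ge\frac1m\sum_{j\ge g}\epsilon_j^{-2}\ge\frac V{m^2}.\tag{4}$$
A law $\nu$ on $\{\pm1\}^m$ defines an attendance law $\mu_\nu$. Draw $x\sim\nu$. In each group with $x_g=-1$, independently choose one site, taking $j$ with probability $w_j=\epsilon_j^{-2}/U_g$.

**Proposition 2.** *Let the budgets be balanced and $1\le k<m$. Suppose $\nu_0,\nu_1$ have the same marginal on every $k$ coordinates, and both give each point mass at least $\eta2^{-m}$, where $0<\eta<1$. Then*
$$\beta(\mu_{\nu_0},\mu_{\nu_1})\le\frac{C_m}\eta\,\|\nu_1-\nu_0\|_1\sqrt{n(V^{-k}+\delta)}.$$

This is the main technical step. Its proof is in Appendix A.

### 4.2 Results

**Theorem 1 (minimax rate).** *Let $m\ge2$ and let the budgets be balanced. For all $n\ge1$ and $\delta\in[0,1]$, up to factors depending only on $m$,*
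$$R\asymp\min\Big\{1,\ \frac1{\sqrt{n(V^{1-m}+\delta)}}\Big\}.$$

*Proof.* The estimate $0$ gives $R\le1$. If $V^{m-1}\le n$, then $V\le n$, and Proposition 1 with $k=m$ gives $R^2\le C_mV^{m-1}/n$.

If $\delta>0$, the sites can instead publicly select each identifier with probability $\delta/2$ and publish its bits. This costs $(0,\delta/2)$. The rescaled count estimates $q$ with mean squared error at most $2/(n\delta)$, so (3) gives $R^2\le C/(n\delta)$. The best of these three estimates proves the upper bound.

For the lower bound, let $\nu_0$ be uniform and $\nu_1(x)=2^{-m}(1+\theta\prod_gx_g)$, with $0<\theta\le1/2$. Then $\|\nu_1-\nu_0\|_1=\theta$, $q_0-q_1=2^{-m}\theta$ and $q_0,q_1\ge1/2$. Apply Proposition 2 with $k=m-1$ and $\eta=1/2$. Choosing $\theta$ to be a sufficiently small $c_m$ times the claimed rate gives $\beta\le1/4$. Lemma 2 completes the proof. ∎

**Theorem 2 (exact limiting risk).** *Fix $1\le k<m$. Along any sequence of problems with balanced budgets such that*
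$$\frac{V^{k-1}+\sqrt V}{n}\to0\qquad\text{and}\qquad n(V^{-k}+\delta)\to0,$$
*we have $R\to\alpha_k(m)$.*

*Proof.* Write $\alpha=\alpha_k(m)>0$. The first condition implies $V^k/n^2\to0$, so Proposition 1 gives $\limsup R\le\alpha$.

Let $y$ attain (2). Its positive part $y^+$ has mass $(1+\alpha)/2$, and its negative part $y^-$ has mass $(1-\alpha)/2$. Consider two laws on $\{0,\dots,m\}$: the first is $2y^+/(1+\alpha)$, and the second is $2y^-/(1+\alpha)$ with the remaining mass at $0$. Their first $k$ moments agree.

Draw $s$ from either law and put $-1$ in a uniformly random set of $s$ coordinates. The resulting laws $\nu_0,\nu_1$ agree on every $k$ coordinates, because the conditional probability that $r$ given coordinates are all $-1$ is a polynomial of degree $r$ in $s$. Moreover,
$$q_0=1,\qquad q_1=\frac{1-\alpha}{1+\alpha},\qquad\frac{q_0-q_1}{q_0+q_1}=\alpha.$$

Mix both laws with the uniform law, giving it a fixed weight $\eta$. This preserves $q_0+q_1\ge1$, and Proposition 2 gives $\beta\to0$. Apply Lemma 2 and then let $\eta\downarrow0$ to obtain $\liminf R\ge\alpha$. ∎

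**Theorem 3 (unrestricted overlap).** *Let $m=J$, $\delta=0$, $n\ge3$ and $L=\ln n$. Then*
$$R\le C\exp\Big(-c\min\big\{L,\sqrt{L^3/V}\big\}\Big).$$
*If $\max_j\epsilon_j^{-2}\le\sqrt{V/L}$, then also*
$$R\ge c\exp\Big(-C\sqrt{L^3/V}\Big).$$
*In particular, for a fixed common budget $\epsilon$ and $n\to\infty$, we have $R\to0$ if and only if $J=o(\log^3n)$.*

The two bounds are proved in Appendix B. The condition for the lower bound implies $V\ge L$, so the exponents then agree up to constants. For equal budgets the condition reads $J\ge L/\epsilon^2$, which gives the last claim.

### 4.3 Discussion

For disjoint sites, Proposition 1 gives $R\le C(n^{-1/2}+\sqrt V/n)$, so privacy does not affect the rate while $V\le n$. With balanced pure-DP budgets, allowing a second site per patient multiplies the mean squared error by order $V$. Each further site does so again, until the error is constant. Discarding noisy sites, as the aggregation rule of [1] does, is among the strategies the lower bounds cover.

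The difficulty does not come from differences between sites. In the instances built from Proposition 2, all sites have the same record distribution and a site-level effect of zero. The sign of $\tau$ is determined entirely by how the records overlap.

## 5 Conclusion and Future Work

The disjointness assumption of [1] is essential to accuracy when attendance is confidential and depends on outcomes. For fixed overlap and balanced budgets, two rounds attain both the minimax rate and the exact plateau heights. For unrestricted overlap at a fixed pure-DP budget, order $\log^3n$ sites already rule out consistency. We leave open the risk at the transitions $n\asymp V^k$, and the case in which the list of participants is public.

## References

1. T. Koga, K. Chaudhuri, D. Page. Differentially private multi-site treatment effect estimation. arXiv:2310.06237.
2. C. J. Lebeda, M. Even, A. Bellet, J. Josse. Model agnostic differentially private causal inference. arXiv:2505.19589.
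3. H. Jang et al. Privacy-preserving causal mediation analysis using distributed electronic health record networks. arXiv:2607.17958.
4. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
5. I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. arXiv:2108.07664.
6. A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.
7. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.
8. L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. arXiv:2009.09604.
9. P. Kairouz, S. Oh, P. Viswanath. Differentially private multi-party computation: optimality of non-interactive randomized response. arXiv:1407.1546.
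10. N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
11. A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.
12. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.
13. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
14. D. J. Newman, T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 1976.

## Appendix A: Proof of Proposition 2

In A.1 and A.2, attendance follows $\mu_\nu$ with $\nu$ uniform. Let $\omega_{gi}$ be the site of $G_g$ holding person $i$, or "none". These variables are independent. Set $x_{gi}=+1$ if $\omega_{gi}$ is "none" and $x_{gi}=-1$ otherwise, and write $x_g=(x_{gi})_{i\le n}$.

By (1), the groups remain independent given any prefix of $T$. A message changes the conditional law of the speaker's group only. Define
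$$\gamma_{gi}=\mathbb E\big[x_{gi}\mid T,(\omega_{gi'})_{i'\ne i}\big].$$
Conditioning further on variables of other groups does not change $\gamma_{gi}$.

### A.1 From Many People to One

**Lemma 3.** *Let $H\subseteq[m]$ with $|H|\ge2$, and let $Z_H=\sum_i\prod_{g\in H}x_{gi}$. Every protocol, private or not, satisfies*
$$\mathbb E\big(\mathbb E[Z_H\mid T]\big)^2\le4\cdot3^{|H|-1}\sum_{g\in H}\sum_i\mathbb E\prod_{h\in H\setminus\{g\}}\gamma_{hi}^2.$$

*Proof.* All group indices range over $H$. Write $\odot$ for the entrywise product and $\langle A\rangle=\mathbf 1^\top A\mathbf 1$. An empty entrywise product is the all-ones matrix. By the Schur product theorem, $\odot$ preserves positive semidefiniteness.

Given a prefix of $T$, let $\bar x_g$ and $\Gamma_g$ be the conditional mean and covariance of $x_g$. Put
$$B_g=4(I+\Gamma_g)^{-1},\qquad\Psi_g=\bar x_g\bar x_g^\top+(\Gamma_g-I)^2(\Gamma_g+I)^{-1}.$$
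Then $0\preceq B_g\preceq4I$ and $\Psi_g\succeq\bar x_g\bar x_g^\top$. Also,
$$\Psi_g-B_g=\bar x_g\bar x_g^\top+\Gamma_g-3I$$
is a martingale, since it is a conditional second moment minus $3I$.

*The potential.* Define
$$\Phi=\Big\langle\bigodot_g\Psi_g\Big\rangle-\sum_g\Big\langle B_g\odot\bigodot_{h\ne g}\Psi_h\Big\rangle.$$
Initially every $\Psi_g$ is zero, so $\Phi=0$. Messages from outside $H$ do not change $\Phi$.

Suppose a site in group $g$ speaks. Use primes for the new values, and take expectations given the current prefix. The law of total covariance gives $\mathbb E\Gamma'_g\preceq\Gamma_g$. Matrix inversion is convex and decreasing on positive definite matrices, so
$$\Delta:=\mathbb EB_g'-B_g=\mathbb E\Psi_g'-\Psi_g\succeq0.$$
The expected change in the first term of $\Phi$ cancels the change in the term containing $B_g$. What remains is
$$\mathbb E\Phi'-\Phi=-\sum_{h\ne g}\Big\langle B_h\odot\Delta\odot\bigodot_{l\ne g,h}\Psi_l\Big\rangle\le0.$$

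Thus $\mathbb E\Phi\le0$ at the end of the protocol. Conditional independence gives $(\mathbb E[Z_H\mid T])^2=\langle\bigodot_g\bar x_g\bar x_g^\top\rangle$. Using $B_g\preceq4I$, we conclude that
$$\mathbb E\big(\mathbb E[Z_H\mid T]\big)^2\le\mathbb E\Big\langle\bigodot_g\Psi_g\Big\rangle\le4\sum_g\sum_i\mathbb E\prod_{h\ne g}(\Psi_h)_{ii}.\tag{5}$$

*The diagonal.* Condition on $T$ and drop the group index. For $v\in\mathbb R^n$, let $f=v^\top(x-\bar x)$. The function $f-v_ix_i$ does not involve $x_i$. Hence, with $e_i$ the $i$th basis vector,
$$v^\top(\Gamma-I)e_i=\mathbb E[(f-v_ix_i)x_i]=\mathbb E[(f-v_ix_i)\gamma_i].$$
By Cauchy–Schwarz, the square of this is at most $2\,v^\top(\Gamma+I)v\cdot\mathbb E\gamma_i^2$. Therefore
$$\big[(\Gamma-I)^2(\Gamma+I)^{-1}\big]_{ii}=\sup_{v\neq0}\frac{(v^\top(\Gamma-I)e_i)^2}{v^\top(\Gamma+I)v}\le2\,\mathbb E\gamma_i^2.$$
Jensen's inequality gives $\bar x_i^2\le\mathbb E\gamma_i^2$. Thus $(\Psi_h)_{ii}\le3\,\mathbb E[\gamma_{hi}^2\mid T]$. Substitute this into (5) and use the conditional independence of the groups. ∎

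### A.2 Privacy of One Person Across Groups

**Lemma 4.** *For a private protocol and $H\subseteq[m]$ with $|H|=r\ge1$,*
$$\mathbb E\prod_{g\in H}\gamma_{gi}^2\le C_m(V^{-r}+\delta).$$

*Proof.* Condition on all attendance variables except $(\omega_{gi})_{g\in H}$. Each site $j$ in these groups now has one undetermined bit, with factors $Q_j^0(t),Q_j^1(t)$ in (1).

We may assume $Q_j^0>0$ wherever $Q_j^1>0$. Otherwise, let each site first flip its bit with probability $\zeta$, which preserves privacy, and apply Fatou's lemma as $\zeta\downarrow0$.

Let $\mathbb E_0$ refer to the transcript when all these bits are zero. Put $\ell_j=Q_j^1/Q_j^0$, $\ell_A=\prod_{j\in A}\ell_j$ and $L_g=\sum_{j\in G_g}w_j\ell_j$. The actual transcript has likelihood ratio $\prod_g(1+L_g)/2$, and Bayes' rule gives $\gamma_{gi}=(1-L_g)/(1+L_g)$. We must therefore bound
$$\mathbb E_0\prod_gf_g,\qquad f_g=\frac{(L_g-1)^2}{2(1+L_g)}.$$

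*Clipping.* Write $\ell_j=1+u_j+d_j$, where $1+u_j$ is $\ell_j$ clipped to $[e^{-\epsilon_j},e^{\epsilon_j}]$. Then $|u_j|\le\min\{2\epsilon_j,|\ell_j-1|\}$. Each $\ell_A$ is the likelihood ratio of an input. Definition 1 thus gives
$$\mathbb E_0\ell_A=1,\qquad\mathbb E_0[|d_j|\ell_A]\le2\delta\quad(j\notin A).\tag{6}$$
The first identity implies $\mathbb E_0\prod_{j\in A}(\ell_j-1)=0$ for nonempty $A$. Replace the factors by $u_j$ one at a time, bounding each other factor by $1+\ell_{j'}$. By (6),
$$\Big|\mathbb E_0\prod_{j\in A}u_j\Big|\le|A|\,2^{|A|}\delta.\tag{7}$$

*Averaging within groups.* Let $\bar u_g,\bar d_g$ be the $w$-weighted averages over $G_g$. Note that $2f_g\le\min\{(L_g-1)^2,|L_g-1|\}$. Hence $f_g\le2\bar u_g^2$ if $|\bar d_g|\le|\bar u_g|$, and $f_g\le|\bar d_g|$ otherwise. We always have $f_g\le(1+L_g)/2$. Consequently,
$$\prod_gf_g\le2^r\prod_g\bar u_g^2+\sum_g|\bar d_g|\prod_{h\ne g}\frac{1+L_h}2.$$
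The last product is a convex combination of ratios $\ell_A$ with $A\cap G_g=\emptyset$. By (6), the sum over $g$ has expectation at most $2r\delta$.

Since $\sum_{j\in G_g}w_j^2\epsilon_j^2=1/U_g$,
$$0\le\bar u_g^2\le\frac4{U_g}+\sum_{j\ne j'\in G_g}w_jw_{j'}u_ju_{j'}.$$
Multiply over $g$. The constant term is $4^r/\prod_gU_g\le C_mV^{-r}$, by (4). Every other term is a product of between $2$ and $2r$ distinct $u_j$. The coefficients of these terms are nonnegative and sum to at most $5^r$. By (7), they contribute at most $C_m\delta$. ∎

### A.3 Interpolation

Let $\sigma=\nu_1-\nu_0$ and $\nu_\theta=\nu_0+\theta\sigma$, and let $\mathsf u$ be uniform on $\{\pm1\}^m$. The marginal assumption gives the Fourier expansion
$$\frac{\sigma(x)}{\mathsf u(x)}=\sum_{|H|>k}\hat\sigma(H)\prod_{g\in H}x_g,\qquad|\hat\sigma(H)|\le\|\sigma\|_1.$$
Fix a private protocol and a transcript event $E$. Its probability $f(\theta)$ under $\mu_{\nu_\theta}$ is a polynomial in $\theta$. For $\theta\in[0,1]$ and small $|h|$,
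$$\nu_{\theta+h}=(1-\eta)\,\frac{\nu_\theta-\eta\mathsf u}{1-\eta}+\eta\Big(\mathsf u+\frac h\eta\sigma\Big)$$
is a mixture of two probability laws.

Condition on which people use the first component, and on their attendance sets. The law of this information does not depend on $h$. What remains is a private protocol on at most $n$ people, whose signs are uniform at $h=0$. The derivative at $h=0$ of the conditional probability of $E$ is
$$\frac1\eta\sum_{|H|>k}\hat\sigma(H)\,\mathbb E[1_EZ_H].$$
By Cauchy–Schwarz, Lemmas 3 and 4, and $V\ge1$,
$$|\mathbb E[1_EZ_H]|\le C_m\sqrt{n(V^{-k}+\delta)}.$$
Average over the conditioning to bound $|f'(\theta)|$, and integrate over $[0,1]$. ∎

## Appendix B: Proof of Theorem 3

### B.1 Upper Bound

By (3), it suffices to estimate $q=1-G(0)$, where $G(z)=\mathbb Ez^{|A_i|}$. Use only Round 1, and set
$$\hat G(z)=\frac1n\sum_i\prod_j\big(1+(z-1)b_{ij}/\rho_j\big).$$
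This is unbiased for $G(z)$. For $|z|=1$ we have $\operatorname{Re}(z-1)\le0$, so factor $j$ has conditional second moment at most $1+|z-1|^2/\rho_j^2$. Hence
$$\mathbb E|\hat G(z)-G(z)|^2\le n^{-1}e^{9V|z-1|^2}\le n^{-1/2}$$
on the arc $|\arg z|\le s:=\min\{\pi,\sqrt{L/(18V)}\}$.

Let $\|\cdot\|$ be the normalized $L^2$ norm on this arc. Choose the probability generating function $\tilde G$ of degree at most $J$ closest to $\hat G$. Then $D=\tilde G-G$ satisfies $\mathbb E\|D\|^2\le4n^{-1/2}$, and $|D|\le2$ on the unit circle.

Subharmonicity of $\ln|D|$ and Jensen's inequality on the arc give $|D(0)|^2\le4(\|D\|^2/4)^{s/\pi}$. A second use of Jensen's inequality gives $\mathbb E|D(0)|^2\le4e^{-Ls/(2\pi)}$, as required.

### B.2 Lower Bound

Let $C_0$ be a large absolute constant. Lemma 2, applied to two laws on $\{\emptyset,\{1\}\}$ with $q_0=3/4$ and $q_1=3/4+c/\sqrt n$, gives $R\ge c/\sqrt n$. This proves the claim when $V\le C_0L$, so assume $V>C_0L$. Set
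$$w_j=\epsilon_j^{-2}/V,\qquad\lambda=\sqrt{VL},\qquad K=\lceil25L\rceil.$$
The hypothesis gives $\lambda w_j\le1$. For $z\in[0,\lambda]$, let $\mu^z$ include each site $j$ independently with probability $zw_j$.

**Indistinguishability.** Fix the sets of everyone except one person, whose set has law $\mu^z$. Define $\ell_j$ and $\mathbb E_0$ as in Lemma 4, now for all sites, and put $u_j=\ell_j-1$. Pure privacy gives $|u_j|\le2\epsilon_j$, and every nonempty product of distinct $u_j$ has mean zero.

A transcript event $E$ has probability
$$f(z)=\mathbb E_0\Big[1_E\prod_j(1+zw_ju_j)\Big].$$
For complex $z$,
$$|1+zw_ju_j|^2\le1+2\operatorname{Re}(z)w_ju_j+4|z|^2w_j^2\epsilon_j^2.$$
Multiply these inequalities and take expectations. Since $\sum_jw_j^2\epsilon_j^2=1/V$, we obtain $|f(z)|\le e^{2|z|^2/V}$.

Cauchy's estimate on $|z|=4\lambda$ now shows that, on $[0,\lambda]$, $f$ is within $\frac134^{-K}e^{32L}\le\frac13n^{-2}$ of its degree-$K$ Taylor polynomial.

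Let $\mu_0,\mu_1$ be mixtures of the $\mu^z$ whose mixing laws have the same first $K$ moments. Switching one person from $\mu_0$ to $\mu_1$ changes the probability of $E$ by at most $\frac23n^{-2}$. The same bound holds after mixing each law equally with the fixed set $\{1\}$, which ensures $q_0+q_1\ge1$. Switching people one at a time gives $\beta\le2/(3n)\le1/4$.

**Separation.** Let $\mathcal E$ be the best uniform error of degree-$K$ polynomial approximation to
$$\psi(z)=\mu^z(\{\emptyset\})=\prod_j(1-zw_j)$$
on $[0,\lambda]$. By the duality between approximation and moment matching [13], there are two probability laws on this interval with equal first $K$ moments whose means of $\psi$ differ by $2\mathcal E$. Lemma 2 therefore gives $R\ge c\,\mathcal E$.

We bound $\mathcal E$ by a Fourier argument in the style of [14]. Substitute $z=\lambda(1-\cos\varphi)/2$. Then $\psi=\mathbb Ee^{\iota\varphi X}$, where $X$ is a sum of independent steps. Step $j$ equals each of $\pm1$ with probability $\lambda w_j/4$, and is zero otherwise.

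The de la Vallée Poussin operator $\mathcal V$ has norm at most $3$ on continuous periodic functions. Its Fourier multipliers lie in $[0,1]$, equal $1$ up to frequency $K$, and vanish from frequency $2K$ onward. Thus
$$4\mathcal E\ge(\psi-\mathcal V\psi)\big|_{\varphi=0}\ge\Pr[|X|\ge2K].$$

The number $N$ of nonzero steps has mean $\lambda/2$ and variance at most $\lambda/2$. For large $C_0$, Chebyshev's inequality gives $\Pr[N\ge\lambda/4]\ge1/2$, and we also have $2K\le\lambda/16$.

Given $N$, the variable $X$ is a sum of $N$ fair signs. The standard binomial lower bound states that $\Pr[X\ge t\mid N]\ge ce^{-Ct^2/N}$ for $0\le t\le N/4$. It follows that $\mathcal E\ge ce^{-CK^2/\lambda}$. Finally, $K^2/\lambda\le26^2\sqrt{L^3/V}$, which proves the theorem. ∎
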